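# Reflection and square-root laws for Krylov recycling with a fixed positive definite matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a truncated conjugate gradient (CG) solve can accelerate later solves with the same symmetric positive-definite matrix, in exact arithmetic and with no eigenvector given. Let $\varepsilon_m$ be the relative energy-norm error of the first solve, which stops at iteration $N$. For simple eigenvalues and independent standard Gaussian right-hand sides, we prove that a projected initial guess makes the next solve retrace this curve backwards. Its error is $\varepsilon_N/\varepsilon_{N-\ell}$ at iteration $\ell\le N$ and $\varepsilon_\ell$ afterwards, whereas deflating the same subspace gives $\varepsilon_{N+\ell}/\varepsilon_N$. These laws hold with high probability, up to factors polynomial in the dimension, the condition number and the reciprocal of the smallest relative eigenvalue gap. The lower bound for the initial guess needs no assumption on the spectrum. We also analyze scaled spectral preconditioners built from the Ritz pairs that pass a polynomially small residual tolerance. On equispaced spectra, the lengths of earlier solves then add in squares. In a high-accuracy limit for such a spectrum, $T$ systems cost about $0.79\,T^{3/4}$ single solves for large $T$, against $T^{1/2}$ when all directions are kept.

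**Key words.** Sequence of linear systems, conjugate gradient method, initial guess, deflated CG, spectral preconditioner, Ritz pairs.

**MSC codes.** 65F08, 65F10, 65F15

## 1. Introduction

Many computations, including variational data assimilation, lead to sequences of symmetric positive-definite (SPD) systems. We consider the basic case

$$Ax^{(j)}=b^{(j)},\qquad j=1,\dots,T, \tag{1.1}$$

in which $A$ is available through matrix-vector products and the right-hand sides arrive one at a time. Each system is treated by the conjugate gradient method (CG), often under an iteration budget, and leaves behind a Krylov subspace.

There are three standard ways to recycle this subspace. One can project the next system onto it to obtain an initial guess, and then run plain CG. This is Init-CG [5, 9, 18]. One can deflate it throughout the next solve [9, 19]. Or one can extract its converged Ritz pairs and build a spectral limited-memory preconditioner (LMP) from them [6, 14].

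When the recycled vectors are exact eigenvectors, these approaches nearly coincide. In that setting, Diouane, Gürol, Mouhtal and Orban [6] show how to scale the spectral LMP so that it follows deflated CG, which in turn equals Init-CG. They then ask why a preconditioner is needed if an initial guess does as well, and point to inexact spectral information as the reason. The perturbation analyses in [7, 8, 11, 15] take the size of this inexactness as an input. In recycling, however, the earlier solves determine it, and it varies by many orders of magnitude between eigenvectors.

Experiments show that Init-CG starts quickly and then slows down [12, 20], and that it helps to solve the first system beyond convergence [1]. Total and selective reuse are compared in [13]. Upper bounds are available [5, 9, 18], but we know of no matching upper and lower bounds for the convergence curves of these strategies. We provide such bounds, in exact arithmetic. Let $\varepsilon_m$ be the relative energy-norm error of the first solve, stopped at iteration $N$.

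**Reflection law.** For simple eigenvalues and independent Gaussian right-hand sides, the error of Init-CG is $\varepsilon_N/\varepsilon_{N-\ell}$ at iteration $\ell\le N$, and $\varepsilon_\ell$ afterwards (Theorem 4.3). Deflated CG has error $\varepsilon_{N+\ell}/\varepsilon_N$ (Theorem 4.4). Both statements hold with high probability, up to explicit polynomial factors. The lower bound for Init-CG holds for every SPD matrix, and for every initial guess computed from inner products with the stored directions (Theorem 4.1). Up to such a factor, the whole benefit of the initial guess is gone after $N$ iterations.

**Square-root law.** Suppose that $A$ has $M$ nearly equispaced eigenvalues, that the right-hand sides are Gaussian, and that Ritz pairs must pass a polynomially small residual tolerance. With high probability, after solves of lengths $\ell_1,\dots,\ell_T$, the nested spectral LMP of [6] leaves at least $(M^2-\sum_j(\ell_j+1)^2)^{1/2}$ of these eigenvalues in place, as long as the radicand is positive (Theorem 4.7). On an equispaced model problem the resulting error bound is asymptotically sharp, and it separates this method from total reuse by a power of $T$ (Corollary 5.2).

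Several ingredients are borrowed. The gradual loss of orthogonality in Init-CG underlies its comparison with augmented CG in [9]. The case $\ell=N$ of inequality (4.2) is the known monotonicity of restart cycles [10, 21]. For a single solve, the converged part of the spectrum and the superlinear rate are described by potential theory [2, 3, 16]. Our interpolation lemma uses the extremal measure for equispaced points from [17], in the integral form of [4].

Section 2 fixes notation, and Section 3 describes the three strategies and the random model. Section 4 contains the main results. Section 5 solves the model problem, and Section 6 concludes.

## 2. Notation

The matrix $A\in\mathbb R^{n\times n}$ is SPD, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $\kappa=\lambda_1/\lambda_n$. We write $\langle x,y\rangle_A=x^\top Ay$, and $\|\cdot\|_A$ for the energy norm. The set $\mathbb P_\ell(0)$ consists of the polynomials of degree at most $\ell$ with $p(0)=1$.

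Let $B$ be a self-adjoint positive-definite operator on a Euclidean space, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenvectors $v_i$. Define

$$\gamma(B)=\min_i\frac{\nu_i-\nu_{i+1}}{\nu_i+\nu_{i+1}},\qquad w(B,e)=\min_i\frac{|\langle v_i,e\rangle|}{\|e\|},\qquad \rho_\ell(B)=\min_{p\in\mathbb P_\ell(0)}\|p(B)\|.$$

In dimension one, $\gamma(B)=1$. For $A$ and its compressions, these quantities refer to $\langle\cdot,\cdot\rangle_A$. Finally, $\operatorname{arccosh}_+y=\operatorname{arccosh}\max(1,y)$.

## 3. Background

### 3.1. Convergence properties of CG

Given $B$ and an initial error $e_0$, let $\mathcal K_m=\operatorname{span}\{Be_0,\dots,B^me_0\}$. The $m$-th CG error $e_m$ is the orthogonal projection of $e_0$ onto $\mathcal K_m^\perp$, so that

$$\|e_m\|=\min_{p\in\mathbb P_m(0)}\|p(B)e_0\|.$$

Ordinary CG is the case $B=A$ with the energy inner product. If the condition number of $B$ is at most $\kappa$, comparison with steepest descent gives

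$$\|e_m\|\le\frac{\kappa-1}{\kappa+1}\|e_{m-1}\|. \tag{3.1}$$

For every polynomial $p$, expansion in eigenvectors gives

$$w(B,e)\,\|p(B)\|\,\|e\|\le\|p(B)e\|\le\|p(B)\|\,\|e\|. \tag{3.2}$$

For system $j$ of (1.1), with solution $x^*\neq0$ and iterates $x_\ell$, put

$$E^{(j)}_\ell=\frac{\|x^*-x_\ell\|_A}{\|x^*\|_A}.$$

The solve stops after $\ell_j\ge1$ iterations. For $\ell>\ell_j$, the symbol $E^{(j)}_\ell$ denotes the error it would have reached by continuing. The first system is solved by plain CG from zero, and we write $\varepsilon_\ell=E^{(1)}_\ell$ and $N=\ell_1$.

### 3.2. Recycling for a sequence of linear systems

Let $W$ be a basis of a subspace $\mathcal W$. Then $P=I-W(W^\top AW)^{-1}W^\top A$ is the $A$-orthogonal projector onto its complement $\mathcal W^\perp$. The initial guess

$$x_0=W(W^\top AW)^{-1}W^\top b \tag{3.3}$$

has error $Px^*$.

**Init-CG** runs plain CG from (3.3), with $\mathcal W$ the space $\mathcal K_N$ of the first solve.

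**Deflated CG** [19] also starts from (3.3), but applies $P$ to each residual when forming the search direction. It is CG in the sense of Section 3.1 for $B=PA|_{\mathcal W^\perp}$ and the initial error $Px^*$. We speak of *total reuse* when $\mathcal W$ is spanned by all search directions of all earlier solves.

**The nested spectral LMP** [6, Section 5] starts from $H_0=A$. Solve $j$ runs CG from zero on

$$H_{j-1}y=U_{j-1}\cdots U_1b^{(j)},$$

and returns $x=U_1\cdots U_{j-1}y$. A Ritz pair $(\mu,u)$ of its Krylov subspace, with $\|u\|_2=1$, may be accepted only if

$$\|H_{j-1}u-\mu u\|_2\le\tau\mu. \tag{3.4}$$

For a cluster position $\theta_j\in(0,\lambda_1]$, one then sets

$$U_j=I+\sum_{\text{accepted}}\Big(\sqrt{\theta_j/\mu}-1\Big)uu^\top,\qquad H_j=U_jH_{j-1}U_j.$$

The choices of $\ell_j$, $\theta_j$ and the accepted pairs may depend on $b^{(1)},\dots,b^{(j)}$, but not on later right-hand sides.

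### 3.3. Random right-hand sides

By *Gaussian right-hand sides* we mean independent centered Gaussian vectors with covariance $\Sigma\succeq A$. Every nonsingular covariance satisfies this after scaling. For $\delta\in(0,1)$, set

$$\chi=\operatorname{tr}(A^{-1}\Sigma),\qquad \omega=\frac{\delta^{3/2}}{3n\sqrt\chi}.$$

Thus $\chi=n$ for $\Sigma=A$, and $\chi\le n\kappa$ for $\Sigma=\lambda_1I$.

**Lemma 3.1.** *Fix $W$, a measurable map $\psi$ with values in $\mathbb R^n$, and at most $n$ vectors $v_i$. Let $b$ be Gaussian and $x^*=A^{-1}b$. With probability at least $1-\delta$,*

$$|\langle v_i,x^*-\psi(W^\top b)\rangle_A|\ge\omega\,\|Pv_i\|_A\|x^*\|_A\qquad\text{for all }i.$$

*Proof.* Given $W^\top b$, the variable $\langle v_i,x^*\rangle_A=v_i^\top b$ is Gaussian with variance

$$\min_{u\in\mathcal W}(v_i-u)^\top\Sigma(v_i-u)\ge\|Pv_i\|_A^2.$$

Its distance from any prescribed value is therefore at least $\frac{\delta}{2n}\|Pv_i\|_A$, except with probability $\delta/(2n)$. Since $\mathbb E\|x^*\|_A^2=\chi$, we have $\|x^*\|_A^2\le2\chi/\delta$ except with probability $\delta/2$. A union bound completes the proof. ∎

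We also use the lemma with $\mathcal W=\{0\}$ and $\psi=0$, conditionally on the earlier right-hand sides.

## 4. Convergence laws for recycling

We address two questions.

> *For how many iterations does an initial guess taken from an earlier solve remain useful?*

> *How much is lost by discarding the Ritz pairs that have not converged?*

### 4.1. Recycling through the initial guess

Assume $\varepsilon_N>0$, and define the reflected curve

$$\varepsilon^{\rm ref}_\ell=\begin{cases}\varepsilon_N/\varepsilon_{N-\ell},&0\le\ell\le N,\\ \varepsilon_\ell,&\ell\ge N.\end{cases} \tag{4.1}$$

Its first step repeats the last step of the first solve, its second step repeats the one before, and so on. We begin with the lower bound.

**Theorem 4.1.** *Fix any SPD matrix $A$, any first right-hand side, and $N$ with $\varepsilon_N>0$. Let $W$ be a basis of $\mathcal K_N$.*

*(a) For each $\ell$, there is a second right-hand side for which Init-CG has $E^{(2)}_\ell\ge\varepsilon^{\rm ref}_\ell$.*

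*(b) Let $b^{(2)}$ be Gaussian, and start plain CG from $\psi(W^\top b^{(2)})$, where $\psi$ is any measurable map. With probability at least $1-\delta$,*

$$E^{(2)}_\ell\ge\omega\,\varepsilon^{\rm ref}_\ell\qquad\text{for all }\ell.$$

*Proof.* Let $e_0,e_1,\dots$ be the errors of the first solve, and put $m=\max(N,\ell)$. We may assume $e_m\ne0$. For $p\in\mathbb P_\ell(0)$, the vector $p(A)e_{m-\ell}$ belongs to $e_0+\mathcal K_m=e_m+\mathcal K_m$. Hence

$$\langle p(A)e_m,e_{m-\ell}\rangle_A=\langle e_m,p(A)e_{m-\ell}\rangle_A=\|e_m\|_A^2.$$

The Cauchy–Schwarz inequality gives

$$\|p(A)e_m\|_A\ge\varepsilon^{\rm ref}_\ell\,\|e_m\|_A. \tag{4.2}$$

For $b^{(2)}=Ae_m$, the guess (3.3) is zero. This proves (a).

For (b), apply Lemma 3.1 to an $A$-orthonormal eigenbasis $(v_i)$ of $A$. Since $Pe_m=e_m$, we have $\|Pv_i\|_A\ge|\langle v_i,e_m\rangle_A|/\|e_m\|_A$. On the event of the lemma, which does not depend on $\ell$,

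$$\|p(A)(x^*-x_0)\|_A^2=\sum_ip(\lambda_i)^2\langle v_i,x^*-x_0\rangle_A^2\ge\omega^2\|x^*\|_A^2\,\frac{\|p(A)e_m\|_A^2}{\|e_m\|_A^2}.$$

Now use (4.2). ∎

The map $\psi$ may be nonlinear and may use complete knowledge of $A$. In particular, part (b) covers projection onto any selection of Ritz vectors.

For the upper bound, we show that the error of a running CG iteration remains close to a worst-case vector for the operator deflated by its own search directions.

**Lemma 4.2.** *In the setting of Section 3.1, let $B$ have condition number at most $\kappa$. Assume that $\gamma=\gamma(B)$ and $w=w(B,e_0)$ are positive, and put $C=2\sqrt\kappa/(\gamma w)$. For $m$ smaller than the dimension, let $B_m$ be the compression of $B$ to $\mathcal K_m^\perp$. Then $\gamma(B_m)\ge1/C$, $w(B_m,e_m)\ge1/C$, and*

$$\frac{\|e_{m+\ell}\|}{\|e_m\|}\le\rho_\ell(B_m)\le C\,\frac{\|e_{m+\ell}\|}{\|e_m\|}\qquad\text{for all }\ell. \tag{4.3}$$

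*Proof.* The case $m=0$ follows from (3.2), so let $m\ge1$. The hypotheses imply $\dim\mathcal K_m=m$ and $e_m\ne0$. Write $\hat e_i=e_i/\|e_i\|$.

Let $y$ be a unit vector and $\mu>0$. At most one eigenvalue of $B$ lies at distance less than $\gamma\mu$ from $\mu$. Thus $y=\alpha v+z$, where $v$ is a unit eigenvector, $z\perp v$, and $\|z\|\le\|(B-\mu)y\|/(\gamma\mu)$. As $|\alpha|\ge1-\|z\|$ and $w\le1$, we obtain

$$w\le|\langle y,\hat e_0\rangle|+\frac{2\|(B-\mu)y\|}{\gamma\mu}. \tag{4.4}$$

Now let $y\perp\mathcal K_m$. Then $|\langle y,\hat e_0\rangle|\le|\langle y,\hat e_m\rangle|$. The vector $f=By-B_my$ belongs to $\mathcal K_m$. It is orthogonal to $\mathcal K_{m-1}$, because $B\mathcal K_{m-1}\subset\mathcal K_m$. It is therefore a multiple of $d=e_{m-1}-e_m$. Since $Be_{m-1}\in\mathcal K_m$,

$$\langle f,d\rangle=\langle f,e_{m-1}\rangle=-\langle B_my,e_m\rangle.$$

Combining $\|d\|^2=\|e_{m-1}\|^2-\|e_m\|^2$ with (3.1) yields

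$$\|f\|\le\frac{\kappa-1}{2\sqrt\kappa}\,|\langle B_my,\hat e_m\rangle|. \tag{4.5}$$

If $y$ is a unit eigenvector of $B_m$ with eigenvalue $\mu$, then $(B-\mu)y=f$. Inequalities (4.4) and (4.5) give $w\le(1+\sqrt\kappa/\gamma)|\langle y,\hat e_m\rangle|$. Hence $w(B_m,e_m)\ge1/C$.

Next, write two consecutive eigenvalues of $B_m$ as $(1\pm\gamma')\mu$. Choose a unit vector $y\perp e_m$ in the span of their eigenvectors. Then $\|(B_m-\mu)y\|=\gamma'\mu$ and $|\langle B_my,\hat e_m\rangle|\le\gamma'\mu$. By (4.5),

$$\|(B-\mu)y\|^2\le(\gamma'\mu)^2\Big(1+\frac{(\kappa-1)^2}{4\kappa}\Big)\le\kappa(\gamma'\mu)^2.$$

Inequality (4.4) now gives $\gamma'\ge1/C$.

Finally,

$$\mathcal K_m\oplus\operatorname{span}\{B_me_m,\dots,B_m^\ell e_m\}\subset\mathcal K_{m+\ell}.$$

The dimensions agree, since $B_m$ has simple eigenvalues and $w(B_m,e_m)>0$. Thus $\min_{p\in\mathbb P_\ell(0)}\|p(B_m)e_m\|=\|e_{m+\ell}\|$, and (4.3) follows from (3.2). ∎

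**Theorem 4.3 (reflection law).** *Let $A$ have simple eigenvalues, and let $N<n$. If the initial error of the first solve satisfies $w(A,e_0)>0$, then Init-CG satisfies*

$$E^{(2)}_\ell\le\frac{2\sqrt\kappa}{\gamma(A)\,w(A,e_0)}\,\varepsilon^{\rm ref}_\ell \tag{4.6}$$

*for every second right-hand side and every $\ell$. If both right-hand sides are Gaussian, then with probability at least $1-2\delta$,*

$$\omega\,\varepsilon^{\rm ref}_\ell\le E^{(2)}_\ell\le K\,\varepsilon^{\rm ref}_\ell\quad\text{for all }\ell,\qquad K:=\frac{2\sqrt\kappa}{\gamma(A)\,\omega}.$$

*Proof.* The initial error $e=Px^*$ of the second solve satisfies $\|e\|_A\le\|x^*\|_A$ and is $A$-orthogonal to $\mathcal K_N$. Put $m=\max(N-\ell,0)$. For $0\le i\le\ell$ we have $A^i\mathcal K_m\subset\mathcal K_N$, so $A^ie$ is $A$-orthogonal to $\mathcal K_m$. Therefore

$$p(A)e=p(A_m)e\qquad\text{for all }p\in\mathbb P_\ell(0),$$

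where $A_m$ is the compression of $A$ to $\mathcal K_m^\perp$. It follows that $E^{(2)}_\ell\le\rho_\ell(A_m)$. Since $\varepsilon_{m+\ell}/\varepsilon_m=\varepsilon^{\rm ref}_\ell$, inequality (4.3) gives (4.6).

In the Gaussian case, Lemma 3.1 gives $w(A,e_0)\ge\omega$ with probability at least $1-\delta$. Theorem 4.1(b), applied conditionally on $b^{(1)}$, gives the lower bound. ∎

### 4.2. Recycling all search directions

Lemma 4.2 also shows that deflation continues the first curve forwards. This is the benchmark for the other two strategies. Put $N_j=\ell_1+\dots+\ell_j$ and $N_0=0$.

**Theorem 4.4.** *Let $A$ have simple eigenvalues, and let the right-hand sides be Gaussian. With probability at least $1-T\delta$, total reuse satisfies*

$$\Big|\log E^{(j)}_\ell-\log\frac{\varepsilon_{N_{j-1}+\ell}}{\varepsilon_{N_{j-1}}}\Big|\le j^2\log K$$

*for all $j\le T$ and all $\ell$ with $N_{j-1}+\ell<n$.*

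*Proof.* Let $B^{(j)}$ be the deflated operator after $j$ solves, with $B^{(0)}=A$. Its condition number is at most $\kappa$. For each $j$, apply Lemma 3.1 to $b^{(j)}$ and an eigenbasis of $B^{(j-1)}$. With probability at least $1-T\delta$, the initial error $e$ of each solve satisfies $w(B^{(j-1)},e)\ge\omega$, and

$$\omega\,\rho_\ell(B^{(j-1)})\le E^{(j)}_\ell\le\rho_\ell(B^{(j-1)}).$$

By induction using the gap estimate of Lemma 4.2, the constant $C$ for solve $j$ is at most $K^j$. Then (4.3) gives

$$\omega\,\frac{E^{(j)}_{\ell_j+\ell}}{E^{(j)}_{\ell_j}}\le E^{(j+1)}_\ell\le K^j\,\frac{E^{(j)}_{\ell_j+\ell}}{E^{(j)}_{\ell_j}}.$$

Put $f_j(\ell)=\log(E^{(j)}_\ell/\varepsilon_{N_{j-1}+\ell})$. Then $f_1=0$. Since $1/\omega\le K$, the oscillation of $f_{j+1}$ exceeds that of $f_j$ by at most $(j+1)\log K$. The quantity to be bounded is $|f_j(\ell)-f_j(0)+\log E^{(j)}_0|$, and $\omega\le E_0^{(j)}\le1$. It is therefore at most $(1+2+\dots+j)\log K$. ∎

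The scaled LMP built from all directions [14] behaves in the same way. Indeed, $F_\theta=PP^\top+\theta W(W^\top AW)^{-1}W^\top$ satisfies $F_\theta A=PAP+\theta(I-P)$. Let $\theta\ge\lambda_1/2$ and, as in [6], multiply the deflated residual polynomial by $1-\lambda/\theta$. This shows that the $\ell$-th preconditioned error, from a zero initial guess, lies between the deflated errors at iterations $\ell$ and $\ell-1$.

### 4.3. Recycling converged Ritz pairs

We now determine which eigenvalues the test (3.4) cannot reach. Let $\mathcal G_M$ be the centered grid of points $g_i=i-(M+1)/2$, for $i=1,\dots,M$. For $0<m<M$, define

$$Q_{M,m}(t)=\int_0^m\operatorname{arccosh}_+\frac{2|t|}{\sqrt{M^2-s^2}}\,ds.$$

This function is nonnegative, and it is nonincreasing in $M$. Put $Z=(n+3)^7$. The next lemma is proved in Appendix A.

**Lemma 4.5.** *Let $1\le m<M\le n$ be integers, and let $|t_i-g_i|\le1/3$ for $i=1,\dots,M$. Put $h=\frac12\sqrt{M^2-m^2}$ and $Q=Q_{M,m}$. There is a set $\mathcal S$ of $m$ indices, containing every $i$ with $|g_i|\ge h+\frac12$, such that the following hold for real $t$.*

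*(i) The Lagrange polynomials $\phi_i$ of the nodes $(t_i)_{i\in\mathcal S}$ satisfy $|\phi_i(t)|\le Z^2e^{Q(t)-Q(t_i)}$.*

*(ii) If $y$ is real and $|y|\ge M/2$, then $\prod_{i\in\mathcal S}|t-t_i|/|y-t_i|\le Z^2e^{Q(t)-Q(y)}$.*

*(iii) If $|t|\le h+3$, then $e^{Q(t)}\le Z$.*

We also need the effect of one update on the spectrum. Set $\zeta=2\sqrt n\,\tau\lambda_1$.

**Lemma 4.6.** *Assume $\|H_{j-1}\|_2\le2\lambda_1$. Let $D$ be the diagonal matrix of accepted Ritz values. Let $H'$ be the Euclidean compression of $H_{j-1}$ to the complement of the accepted vectors. The ordered eigenvalues of $H_{j-1}$ are within $\zeta$ of those of $D\oplus H'$. The ordered eigenvalues of $H_j$ are within $\zeta$ of those of $\theta_jI\oplus H'$.*

*Proof.* In an orthonormal basis beginning with the accepted vectors,

$$H_{j-1}=\begin{bmatrix}D&G^\top\\G&H'\end{bmatrix},\qquad H_j=\begin{bmatrix}\theta_jI&\widetilde G^\top\\\widetilde G&H'\end{bmatrix},\qquad\widetilde G=G(\theta_jD^{-1})^{1/2}.$$

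By (3.4), every column of $G$ and of $\widetilde G$ has norm at most $2\tau\lambda_1$. Apply Weyl's inequality. ∎

Define $R_j=\big(\sum_{i\le j}(\ell_i+1)^2\big)^{1/2}$, with $R_0=0$.

**Theorem 4.7 (square-root law).** *Suppose that $A$ has an eigenvalue within $\Gamma/4$ of each point of $c+\Gamma\mathcal G_M$, where $\Gamma>0$. Run the nested spectral LMP with Gaussian right-hand sides and*

$$0<\tau\le\frac{\omega}{48\,T\Delta^2(n+3)^{24}},\qquad\Delta:=\frac{\lambda_1}{\min(\lambda_n,\Gamma)}. \tag{4.7}$$

*With probability at least $1-T\delta$, the following hold for $1\le j\le T$.*

*(a) If $R_j<M$, there is an integer $M_j\ge\sqrt{M^2-R_j^2}$, of the same parity as $M$, such that $H_j$ has an eigenvalue within $\Gamma/3$ of each point of $c+\Gamma\mathcal G_{M_j}$.*

*(b) If $R_{j-1}^2+(\ell+1)^2<M^2$, then*

$$\log\frac1{E^{(j)}_\ell}\le\int_0^{\ell+1}\operatorname{arccosh}_+\frac{2c/\Gamma}{\sqrt{M^2-R_{j-1}^2-s^2}}\,ds+\log\frac{(n+3)^{15}}\omega.$$

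*Proof.* Condition (4.7) gives $2T\zeta\le\min(\lambda_n,\Gamma)/12$. By Lemma 4.6 and induction, $\|H_j\|_2\le\lambda_1+j\zeta\le2\lambda_1$.

Consider solve $j$. Write $H=H_{j-1}$, $\mathcal U=U_1\cdots U_{j-1}$, $r=\mathcal U^\top b^{(j)}$ and $\hat r=r/\|r\|_2$. For a Euclidean orthonormal basis of eigenvectors $v$ of $H$, with eigenvalues $\nu$, apply Lemma 3.1 to the $A$-unit vectors $\mathcal Uv/\sqrt\nu$. With probability at least $1-T\delta$, every solve satisfies

$$|v^\top r|\ge\omega\sqrt\nu\,\|x^*\|_A\qquad\text{for all these }v. \tag{4.8}$$

We work on this event. Since $\|x^*\|_A^2\ge\|r\|_2^2/(2\lambda_1)$, we have $|v^\top\hat r|\ge\omega':=\omega/(2\sqrt\kappa)$ whenever $\nu\ge\lambda_n/2$. Also, (4.7) implies

$$n^3Z^3\tau\Delta/\omega'\le1/24. \tag{4.9}$$

We prove (a) by induction, with $M_0=M$, and show that each tracked eigenvalue moves by at most $2\zeta$ per update. The tracked eigenvalues then remain above $\lambda_n/2$ and within $\Gamma/3$ of their grid points. Use the coordinate $t=(\lambda-c)/\Gamma$. Apply Lemma 4.5 to the $M_{j-1}$ tracked eigenvalues of $H$, with $m=\ell_j+1$. Let $J$ be the interval of values $\lambda$ for which $|t|\le h+3$.

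Suppose that an accepted pair $(\mu,u)$ satisfies $|\mu-c|\le(h+2)\Gamma$. Write $u=p(H)\hat r$ with $\deg p<\ell_j$, and put $q(\lambda)=(\lambda-\mu)p(\lambda)$. By (3.4), $|q|\le2\tau\lambda_1/\omega'$ at all tracked eigenvalues. Interpolation and Lemma 4.5(i), (iii) give

$$\max_J|q|\le2nZ^3\tau\lambda_1/\omega'.$$

The interval $J$ has length at least $6\Gamma$ and contains the root $\mu$ of $q$. The mean value theorem, Markov's inequality for polynomials and (4.9) yield

$$\max_J|p|\le\max_J|q'|\le\frac{n^2}{3\Gamma}\max_J|q|\le\frac1{24}.$$

Thus the component of $u$ on the eigenvalues in $J$ has norm at most $1/24$. By (3.4), its component on the other eigenvalues has norm at most $\tau\mu/\Gamma\le2\tau\Delta\le1/24$. This contradicts $\|u\|_2=1$.

Every accepted Ritz value therefore has $|t|>h+2$. In Lemma 4.6, a tracked eigenvalue with $|g_i|<h+\frac12$ must be matched to an eigenvalue of $H'$. Hence $H_j$ has an eigenvalue within $2\zeta$ of it. The unit cells centered at these $g_i$ cover $(-h,h)$, so their number is

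$$M_j\ge2h=\sqrt{M_{j-1}^2-(\ell_j+1)^2}.$$

These points form the grid $\mathcal G_{M_j}$, which proves (a).

For (b), let $p$ be the residual polynomial of solve $j$ at iteration $\ell$. By (4.8), $|p|\le E^{(j)}_\ell/\omega$ on the spectrum of $H$. Lemma 4.5(i), with $m=\ell+1$, gives

$$1=p(0)\le nZ^2\exp\big(Q_{M_{j-1},\ell+1}(c/\Gamma)\big)\,E^{(j)}_\ell/\omega.$$

Use (a) and the monotonicity of $Q$ in $M$. ∎

The other eigenvalues of $A$ are arbitrary. In particular, the theorem applies to spectra that decay towards one, as they do after first-level preconditioning in data assimilation.

**Corollary 4.8.** *Let $\lambda_i=1+\beta i^{-\alpha}$ with $\alpha,\beta>0$, and give every solve the budget $\ell$. Put $m=\lceil4\alpha(\ell+1)\sqrt T\,\rceil$ and assume $n\ge2^{1/\alpha}m$. Assume Gaussian right-hand sides, and (4.7) with $\Gamma=2\alpha\beta m^{-\alpha-1}$. With probability at least $1-T\delta$, we have $\|H_T\|_2\ge\lambda_m/3$.*

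*Proof.* The eigenvalue gaps below $\lambda_m$ are at most $\Gamma/2$. Take all points $\lambda_m,\lambda_m-\Gamma,\dots$ that lie in $[\lambda_n,\lambda_m]$. Their number satisfies

$$M>(\lambda_m-\lambda_n)/\Gamma\ge m/(4\alpha)\ge R_T\ge2.$$

By Theorem 4.7(a), $\|H_T\|_2\ge c-\Gamma/3$. Here $c\ge\lambda_m/2$ and $\Gamma\le\lambda_m/2$. ∎

### 4.4. Discussion

The reflection law explains why an initial guess does not replace a preconditioner, even when the matrix does not change. If the first solve converges superlinearly, Init-CG begins with the fastest part of that solve and ends with the slowest. This accounts for the slowdown seen in experiments.

The laws also give a rule for solving beyond convergence. Assume simple eigenvalues and Gaussian right-hand sides, and disregard the polynomial factors. To reach a tolerance $\eta\ge\varepsilon_N$, Init-CG needs as many iterations as the first solve spent on its *last* reduction by $\eta$. Deflated CG needs as many as the first solve would have spent on its *next* such reduction. Thus Init-CG after a first solve to $\eta^2$ matches deflated CG after a first solve to $\eta$.

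Since (4.6) holds for every right-hand side, it can be iterated. Repeating the projection every $\ell\le N$ iterations reproduces the reduction $\varepsilon_N/\varepsilon_{N-\ell}$ in each cycle, up to the constant in (4.6). This supports the restarts used in [20].

## 5. A model problem

We now show that Theorem 4.7 is asymptotically sharp, and compare the iteration counts of the three strategies. All values below are derived analytically.

### 5.1. Setup

Let $A$ have the eigenvalues $\frac12,\frac32,\dots,n-\frac12$, with $n\ge2$. They form the grid $c+\Gamma\mathcal G_n$ with $c=n/2$ and $\Gamma=1$. The right-hand sides are Gaussian with $\Sigma=A$ or $\Sigma=\lambda_1I$. The nested spectral LMP uses the mid-range position $\theta_j=n/2$ and accepts every pair satisfying (3.4). Its tolerance satisfies (4.7). Define

$$\xi=4\sqrt{n\log(1/\tau)},\qquad\underline R_j^2=\sum_{i\le j}\max(\ell_i-\xi,0)^2,$$

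$$\Phi(R,\ell)=\int_0^\ell\operatorname{artanh}\frac{\sqrt{R^2+s^2}}n\,ds.$$

### 5.2. Results

**Theorem 5.1.** *In this setting, with probability at least $1-T\delta$, the nested spectral LMP satisfies*

$$\Phi(\underline R_{j-1},\ell)-21\log(n+3)\le\log\frac1{E^{(j)}_\ell}\le\Phi(R_{j-1},\ell+1)+\log\frac{(n+3)^{15}}\omega$$

*for all $j\le T$ and $\ell\ge1$ with $R_{j-1}^2+(\ell+1)^2<n^2$.*

*Proof.* We work on the event (4.8). The upper bound is Theorem 4.7(b), because $\operatorname{arccosh}(n/\sqrt{n^2-y^2})=\operatorname{artanh}(y/n)$.

For the lower bound, use the coordinate $t=\lambda-n/2$. We claim the following, as long as $R_j<n$. The eigenvalues of $H_j$ can be matched, within $2j\zeta\le1/24$, to copies of $0$ and to distinct points of a grid $\mathcal G_{\bar M_j}\subset\mathcal G_n$, where

$$\bar M_j^2\le n^2-\underline R_j^2.$$

This holds for $j=0$. Assume it for $H=H_{j-1}$, and write $\bar M=\bar M_{j-1}$. If $\ell_j\le\xi$, Lemma 4.6 proves the claim with $\bar M_j=\bar M$. Otherwise, put $\ell'=\ell_j-\xi$ and $h'=\frac12\sqrt{\bar M^2-\ell'^2}$. Theorem 4.7(a) ensures that $\bar M>\ell_j+1$. Call an eigenvalue *outer* if it is matched to a grid point with $|g_i|>h'-\frac12$. We show that every outer eigenvalue is removed.

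*Step 1: approximation of the eigenvector.* Let $t_i$ be the coordinate of the eigenvalue matched to $g_i$, or $t_i=g_i$ if there is none. Apply Lemma 4.5 with $M=\bar M$ and $m=\ell_j$. For an outer eigenvalue, $X=2|t_i|$ satisfies $X\le n$ and

$$X^2\ge4h'^2-8h'\ge\bar M^2-\ell''^2,\qquad\ell'':=\ell'+2\sqrt n.$$

For $s\ge\ell''$, the integrand defining $Q(t_i)$ equals

$$\operatorname{artanh}\frac{\sqrt{X^2-\bar M^2+s^2}}X\ge\frac{s-\ell''}n.$$

Consequently,

$$Q(t_i)\ge\frac{(\xi-2\sqrt n)^2}{2n}\ge2\log\frac1\tau>\log Z.$$

Lemma 4.5 then shows that $|t_i|>h+3$ and $i\in\mathcal S$. Every eigenvalue that is not a node of $\mathcal S$ has $|t|\le h+3$. Thus $|\phi_i|\le Z^3\tau^2$ at all eigenvalues other than the outer one. Applying $\phi_i(H-\frac n2I)$ to $\hat r$, we see that its unit eigenvector $v$ is within

$$\eta:=Z^3\tau^2/\omega'\le\tau/(80n^2)$$

of the Krylov subspace. The last inequality follows from (4.9).

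*Step 2: acceptance of a Ritz pair.* Let $\nu$ be the eigenvalue of $v$. Let $\tilde v$ be the Euclidean projection of $v$ onto the Krylov subspace, and let $\widehat H$ be the compression of $H$ to that subspace. Since $\|H-\nu I\|_2\le2n$, we have $\|(\widehat H-\nu I)\tilde v\|_2\le2n\eta$. As $\|\tilde v\|_2\ge1/2$, some Ritz pair $(\mu,u)$ satisfies $|\mu-\nu|\le4n\eta\le1/12$.

Each outer eigenvalue is at least $11/12$ away from all other eigenvalues. Those with $t>0$ are the $k$ largest eigenvalues of $H$, for some $k$. By Cauchy interlacing, at most $k$ Ritz values exceed the next eigenvalue, so these are exactly the $k$ just found. The same argument applies at the lower end. Every Ritz value other than $\mu$ is therefore at least $1/2$ away from $\nu$.

It follows that $\|v-\alpha u\|_2\le\eta+4n\eta\le5n\eta$ for some $\alpha$, and then $|\alpha|\ge1/2$. Since $\mu\ge1/4$,

$$\|Hu-\mu u\|_2\le\|Hu-\nu u\|_2\le20n^2\eta\le\tau\mu.$$

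The pair is accepted.

*Step 3: conclusion.* In Lemma 4.6, this Ritz value can only be matched to $\nu$. Hence no eigenvalue of $H'$ is matched to an outer eigenvalue. At most $2h'$ grid points have $|g_i|\le h'-\frac12$, which proves the claim.

Finally, apply Lemma 4.5 with $M=\bar M_{j-1}$ and $m=\ell$. Take the polynomial that vanishes at the nodes of $\mathcal S$ and equals one at $t=-n/2$. By (ii) and (iii), its modulus on the spectrum of $H_{j-1}$ is at most $Z^3\exp(-\Phi(\underline R_{j-1},\ell))$. The optimality of CG gives the lower bound. ∎

**Corollary 5.2.** *In the setting of Section 5.1, fix $T$, take $\delta=1/n$, and let $n\to\infty$. Stop each solve as soon as its relative energy-norm error is at most $e^{-L}$. Assume $\log(n/\tau)=o(L)$ and $L=o(n)$. Then $\ell_j/\sqrt{2nL}$ converges in probability to a limit $a_j$, where:*

*(a) $a_j=1$ for plain CG, and for Init-CG with the subspace of the first solve;*

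*(b) $a_j=\sqrt j-\sqrt{j-1}$ for total reuse;*

*(c) for the nested spectral LMP, $a_j$ is determined by*

$$2\int_0^{a_j}\sqrt{a_1^2+\dots+a_{j-1}^2+s^2}\,ds=1. \tag{5.1}$$

*In case (c), $\sum_{j\le T}a_j\sim\frac43\,8^{-1/4}\,T^{3/4}$ as $T\to\infty$.*

*Proof.* Put $\ell_\star=\sqrt{2nL}$. Then $\xi=o(\ell_\star)$ and $\ell_\star=o(n)$. The logarithms of all prefactors in Theorems 4.3, 4.4 and 5.1 are $O(\log n)=o(L)$.

Let $\ell/\ell_\star\to a$. Theorem 5.1 with $j=1$ gives $L^{-1}\log(1/\varepsilon_\ell)\to a^2$, so $a_1=1$. Suppose that the earlier lengths have their stated limits. Then $L^{-1}\log(1/E^{(j)}_\ell)$ has the following limits in probability:

- for Init-CG, $1-(1-a)^2$ if $a\le1$, and $a^2$ if $a\ge1$;
- for total reuse, $(\sqrt{j-1}+a)^2-(j-1)$;
- for the nested spectral LMP, the left side of (5.1) with upper limit $a$.

Each limit is strictly increasing in $a$, and the errors are nonincreasing in $\ell$. The scaled stopping index therefore converges to the point where the limit equals one.

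In case (c), put $q_j=a_1^2+\dots+a_j^2$. Equation (5.1) gives $2a_j\sqrt{q_{j-1}}\le1\le2a_j\sqrt{q_j}$. Hence $q_j\to\infty$, $a_j\to0$, and

$$q_j^2-q_{j-1}^2=a_j^2(q_j+q_{j-1})\to1/2.$$

Thus $q_j\sim\sqrt{j/2}$ and $a_j\sim(8j)^{-1/4}$. Summation completes the proof. ∎

**Table 1.** Limiting iteration counts in Corollary 5.2, in units of the first solve.

| Method | Second solve | All $T$ solves |
|---|---|---|
| Plain CG | $1$ | $T$ |
| Init-CG, first subspace | $1$ | $T$ |
| Nested spectral LMP | $\approx0.482$ | $\approx0.79\,T^{3/4}$ for large $T$ |
| Total reuse | $\approx0.414$ | $T^{1/2}$ |

For two systems, the converged pairs deliver most of the saving of total reuse. The difference between the methods grows with the length of the sequence. The table counts iterations only, and the spectral LMP stores fewer vectors than total reuse.

## 6. Conclusion

For a fixed SPD matrix with simple eigenvalues and Gaussian right-hand sides, the convergence curve of the first system determines those of Init-CG and deflated CG on the second, with high probability and up to polynomial factors. Init-CG follows the curve backwards and deflated CG follows it forwards. The lower bound for initial guesses holds for every spectrum. On the equispaced model problem, keeping only accurately converged Ritz pairs replaces the sum of the earlier iteration counts by their Euclidean norm.

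The results assume exact arithmetic. Because of the polynomial factors, they are informative when the error reduction exceeds those factors. The exponent in (4.7) has not been optimized, and Theorem 4.7 does not cover loose tolerances such as the value $10^{-3}$ used in [6]. It remains to determine how loose the tolerance must be to escape the square-root law, and how these laws change when the matrix varies along the sequence.

## Appendix A. Proof of Lemma 4.5

The arcsine probability measure on $[-a,a]$ integrates $u\mapsto\log|t-u|$ to $\log(a/2)+\operatorname{arccosh}_+(|t|/a)$. Let $\sigma$ be the integral over $s\in[0,m]$ of these measures, with $a=\frac12\sqrt{M^2-s^2}$. It has mass $m$, and for a constant $c_0$,

$$\int\log|t-u|\,d\sigma(u)=c_0+Q(t). \tag{A.1}$$

For $|u|<M/2$, put $s_u=\sqrt{M^2-4u^2}$. The density of $\sigma$ at $u$ is

$$\frac2\pi\int_0^{\min(m,s_u)}\frac{ds}{\sqrt{s_u^2-s^2}}=\frac2\pi\arcsin\min\Big(1,\frac m{s_u}\Big).$$

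It is at most one, and it equals one for $h\le|u|<M/2$.

Let $F$ be the distribution function of $\sigma$. Put $i\in\mathcal S$ when $\lfloor F(g_i+\frac12)\rfloor>\lfloor F(g_i-\frac12)\rfloor$. Each unit cell has mass at most one, so $|\mathcal S|=m$. Every cell with $|g_i|\ge h+\frac12$ has mass one and is selected. The counting function of the selected nodes differs from $F$ by at most two, and agrees with it outside $[-M/2,M/2]$.

Define $\Pi(t)=\prod_{i\in\mathcal S}\max(|t-t_i|,1)$. The function $u\mapsto\log\max(|t-u|,1)$ has total variation at most $2\log(M+1)$ on $[-M/2,M/2]$. Its integral against $\sigma$ differs from (A.1) by at most two. Integration by parts therefore gives

$$|\log\Pi(t)-c_0-Q(t)|\le4\log(M+1)+2\le6\log(M+3). \tag{A.2}$$

At most two other nodes lie within distance one of a node $t_i$, and they are at least $1/3$ away from it. Hence $\prod_{k\in\mathcal S\setminus\{i\}}|t_i-t_k|\ge\Pi(t_i)/9$, and

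$$|\phi_i(t)|\le9\,\Pi(t)/\Pi(t_i).$$

Together with (A.2), this proves (i).

If $|y|\ge M/2$, at most one node lies within distance one of $y$, and it is at least $1/6$ away. Thus $\prod_{i\in\mathcal S}|y-t_i|\ge\Pi(y)/6$, and (A.2) proves (ii).

For (iii), choose $t'\in[-h,h]$ with $|t-t'|\le3$. Then $Q(t')=0$, and (A.1) gives

$$Q(t)\le2\int_0^M\log\Big(1+\frac3u\Big)du\le6+6\log\Big(1+\frac M3\Big)\le6\log(M+3).\qquad∎$$
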